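# A Dimension Threshold for Topological Inference with Multicovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multicover bifiltration recovers the homotopy type of an $m$-manifold in $\mathbb R^d$ from a sample with a fixed fraction of uniform outliers. At radii up to a tenth of the reach, recovery with high probability is possible if and only if $d>2m$ or $m=1$. For $d<2m$, which includes surfaces in $\mathbb R^3$, it fails at all parameters simultaneously: every multicover that separates the manifold from the noise has polynomially many spurious components. The less stable degree-Čech bifiltration behaves in the opposite way. For every probability distribution in dimension at most three and almost every parameter, a large sample has exactly the homotopy type of its population counterpart. The bound three is optimal.

## 1 Introduction

*Topological inference* asks which topological features of an unknown shape can be recovered from a finite sample. Its standard guarantee, going back to Niyogi, Smale and Weinberger [17], is exact: for a suitable radius, the union of balls around the sample is homotopy equivalent to the shape.

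Outliers destroy this guarantee, and multi-parameter persistence responds with a second parameter $k$ that measures density. There are two established ways to bring $k$ into a union of balls. The *degree-Čech bifiltration* keeps the balls whose centers have at least $k$ neighbors. The *multicover bifiltration* [21, 10] keeps the points that lie in at least $k$ balls.

By the usual criterion, the multicover is the better construction. Blumberg and Lesnick [3] proved that it is stable in the Prokhorov distance, while degree bifiltrations satisfy only a weaker bound. Stability, however, does not control the homotopy type at any single parameter. Kerber and Razanaparany [15] recently gave an exact guarantee under uniform noise for degree-Čech complexes, as evidence that bifiltrations carry the topology of the underlying shape, and they asked about other sampling models. Two questions arise. Does the multicover admit such a theorem? And how much of the sampling model does the degree-Čech complex need?

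**Contribution.** The answer to the first question depends only on the dimensions, and it changes at $d=2m$ (Theorem 1). Below this threshold, any fixed fraction of outliers rules out reconstruction, even if the parameters are chosen after seeing the data. For surfaces in $\mathbb R^3$, the multicover thus fails on the samples and at the radii where the degree-Čech complex succeeds by [15]. The result also applies to the homotopy equivalent models used in computations, such as the subdivision-Čech and rhomboid bifiltrations [21, 8].

For the second question, we show that in dimension at most three the degree-Čech complex attains its population homotopy type with no assumption on the distribution, and that this is false in dimension four (Theorem 2).

**Related work.** Balakrishnan et al. [1] infer homology under uniform noise by deleting points of low degree. Chazal, Cohen-Steiner and Mérigot [7] obtain exact reconstruction from the distance to a measure. That function averages neighbor distances and is semiconcave, unlike the $k$-th neighbor distance, whose sublevel sets are the multicovers.

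Reani and Bobrowski [18, 19] developed Morse theory for the $k$-th neighbor distance and applied it to homogeneous Poisson processes; see also [9]. Our spurious components are born at their critical points of index zero. Botnan and Hirsch [5] prove limit theorems for persistent Betti numbers of random multicovers. These works do not treat the recovery of a manifold from noise. The comparison and consistency theorems in [2, 3, 20] hold up to interleaving, and do not detect the difference we exhibit.

## 2 Overview of our approach

**The point sample.** Let $M$ be a smooth compact $m$-manifold without boundary in the interior of $[0,1]^d$, with $1\le m<d$. Balls are closed, and $X^r$ denotes the $r$-offset of a set $X$. Fix $\tau>0$ such that $M$ has reach at least $\tau$ and $M^\tau\subseteq[0,1]^d$. Fix $w\in(0,1)$.

Following [15], a *$w$-sample* $P$ consists of $\lceil(1-w)n\rceil$ uniform points on $M$, the *inliers*, and $\lfloor wn\rfloor$ uniform points in the cube, the *outliers*, all independent. Constants $c,C>0$ depend only on $M,\tau,w$ and may change from line to line. We always assume that $n$ is large.

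**Multicovers.** The $k$-fold cover at radius $r$ is
$$\mathrm{Cov}_{k,r}(P)=\{x\in\mathbb R^d:\ |P\cap B(x,r)|\ge k\}.$$
We call $(k,r)$ *separating* if $M\subseteq \mathrm{Cov}_{k,r}(P)\subseteq M^{\tau/2}$. It *reconstructs* $M$ if, in addition, $\mathrm{Cov}_{k,r}(P)$ is homotopy equivalent to $M$. The first condition excludes coincidences in which a piece of noise happens to have the right homotopy type.

**Theorem 1.** *Let $P$ be a $w$-sample of $M$.*

*(a) If $d>2m$ or $m=1$, there are $k\in\{2,3\}$ and radii $r_n\to0$ such that $(k,r_n)$ reconstructs $M$ with probability tending to $1$.*

*(b) If $d=2m\ge4$, each pair $(k,r)$ with $r\le\tau/10$ reconstructs $M$ with probability at most $1-c$.*

*(c) If $d<2m$, then with probability at least $1-\exp(-n^c)$ the following holds. For every separating pair $(k,r)$ with $r\le\tau/10$, the set $\mathrm{Cov}_{k,r}(P)$ has at least $n^c$ convex connected components. In particular, no such pair reconstructs $M$.*

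*(d) If $m\ge2$ and $d$ is arbitrary, the conclusion of (c) holds for the radii $n^{-\varepsilon}\le r\le\tau/10$, where $\varepsilon=1/(8d^2)$.*

**Where the threshold comes from.** A maximal Čech simplex with exactly $k$ vertices gives a convex component of the $k$-fold cover. Assign to each outlier the size of the largest simplex containing it. About $nr^{d-m}$ outliers lie within distance $2r$ of $M$, and their sizes spread over about $nr^m$ values. One therefore expects each value to occur about $r^{d-2m}$ times.

The work lies in showing that no value is skipped. If outliers are sparse, we compare the probabilities of consecutive values by inserting a point. If they are dense, we trap a tiny region between $d+1$ outlier balls, so that its depth is essentially a Poisson variable.

**Degree-Čech complexes.** Let $C_{k,r}(P)$ be the Čech complex at radius $r$ of those points of $P$ that have at least $k$ points of $P$ within distance $2r$. For a Borel probability measure $\pi$ and $\kappa\in(0,1)$, its population counterpart is the $r$-offset of the compact set
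$$A(\kappa,r)=\{x\in\operatorname{supp}\pi:\ \pi(B(x,2r))\ge\kappa\}.$$

**Theorem 2.** *Let $P_n$ consist of the first $n$ terms of an i.i.d. sequence with law $\pi$ on $\mathbb R^d$.*

*(a) If $d\le3$, there is a Lebesgue null set of parameters, depending on $\pi$, with the following property. Almost surely, for every $(\kappa,r)$ outside this set, $C_{\kappa n,r}(P_n)\simeq A(\kappa,r)^r$ for all sufficiently large $n$.*

*(b) If $d\ge4$, there are a compactly supported $\pi$ and an open rectangle of parameters on which, almost surely, the first Betti number of $C_{\kappa n,r}(P_n)$ tends to infinity.*

**Differences to Fu and Ferry.** Fu [13] proved that the distance to a fixed compact set in $\mathbb R^3$ has a null set of critical values. Ferry [12] showed that this fails in $\mathbb R^4$. For ordinary Čech complexes of compactly supported measures, Theorem 2(a) follows from Fu's theorem and the sampling theory of Chazal, Cohen-Steiner and Lieutier [6]. Here the set $A(\kappa,r)$ moves with the radius, so we extend Fu's theorem to growing families, using Ferry's quadratic inequality for critical values. Part (b) is a Cantor construction in the spirit of Ferry's.

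**Outline of the rest of the paper.** Section 3 provides the tools for finding convex components. Sections 4 and 5 prove the two theorems. Two geometric arguments are deferred to the appendices.

## 3 Islands

Fix $r$ and a finite point set. The *depth* of $x$ is the number of points in $B(x,r)$. For a simplex $\sigma$ of the Čech complex, put $B_\sigma=\bigcap_{p\in\sigma}B(p,r)$. If $\sigma$ is maximal and has $k$ vertices, we call $B_\sigma$ a *$k$-island*.

**Lemma 3.** *A $k$-island is a convex component of the $k$-fold cover, which is then not homotopy equivalent to $M$. If $\sigma$ is any simplex and the largest depth on $B_\sigma$ equals $k$, then $B_\sigma$ contains a $k$-island.*

*Proof.* The cover is the union of the finitely many compact convex sets $B_{\sigma'}$ with $|\sigma'|=k$. By maximality, an island meets none of the others. It is therefore a contractible component, whereas every component of $M$ has nonzero $H_m(\,\cdot\,;\mathbb Z/2)$.

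For the second claim, let $x\in B_\sigma$ have depth $k$. The points in $B(x,r)$ form a simplex containing $\sigma$. A larger simplex would give a deeper point of $B_\sigma$. ∎

Next we confine $B_\sigma$ to a small ball. Fix a unit vector $e_1$ and a regular simplex $u_0,\dots,u_d$ inscribed in the unit sphere, with $u_0=-e_1$. For $z\in\mathbb R^d$ and $0<\ell\le r/2$, define
$$G_i=\Big\{z+su:\ |u|=1,\ |u-u_i|\le\tfrac1{4d},\ r-\tfrac{\ell}{2d}\le s\le r\Big\}.$$
These sets are disjoint, have volume at least $cr^{d-1}\ell$, and lie in the *shell*
$$S(z,\ell)=B(z,r+\ell)\setminus B(z,r-\ell).$$
Their points $y$ satisfy $\langle y-z,e_1\rangle\le5r/8$. An *$\ell$-cage* of $z$ consists of one point from each $G_i$.

**Lemma 4.** *If $\sigma$ is an $\ell$-cage of $z$, then $z\in B_\sigma\subseteq B(z,\ell)$.*

*Proof.* Clearly $z\in B_\sigma$. Let $|x-z|>\ell$. Some $i$ satisfies $\langle x-z,u_i\rangle\le-|x-z|/d$. For the cage point $y=z+su\in G_i$ we get $|y-x|\ge s-\langle x-z,u\rangle>r$. ∎

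Points of $B(z,r-\ell)$ contribute to the depth everywhere on such a set $B_\sigma$, and points outside $B(z,r+\ell)$ contribute nowhere on it.

**Expected depths.** Let $\mu$ be the mean measure of the $w$-sample, and let $\Pi$ be a Poisson process with intensity $\mu$. Put
$$\lambda=nr^d,\qquad\Lambda=nr^m,\qquad\nu(x)=\mu(B(x,r)),\qquad\nu^*(y)=\max_{x\in B(y,r)}\nu(x).$$

**Lemma 5.** *Let $m\ge2$ and $r\le\tau/10$.*

*(a) For all $x$ and $0\le t\le r$, we have $\mu(S(x,t))\le C\Lambda t/r$. Hence $\nu\le C\Lambda$, and both $\nu$ and $\nu^*$ are $(C\Lambda/r)$-Lipschitz.*

*(b) There is a constant $C_1$ such that $\mu(B(y,2r))\le C_1\nu^*(y)$ whenever $B(y,r)\subseteq[0,1]^d$.*

The proof is in Appendix A. Part (a) fails for curves, which is why they are exceptional in Theorem 1.

We use two consequences of Stirling's formula for a Poisson variable $Z$ with mean $a$. The second holds for each fixed $b$ and all large $a$:
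$$\Pr(Z=j)\le a^{-1/2}\ \text{ for all }j,\qquad \Pr(Z=j)\ge c(b)\,a^{-1/2}\ \text{ for integers }j\text{ with }|j-a|\le b\sqrt a.\tag{1}$$
The next lemma gives a similar lower bound for the largest depth on a ball.

**Lemma 6.** *There is a constant $H\ge1$ with the following property. Put*
$$[\alpha_k,\beta_k]=\begin{cases}[k-3H\sqrt k,\ k-2H\sqrt k]&\text{if }k\ge144H^2,\\ [1/4,\ 1/2]&\text{otherwise.}\end{cases}$$
*Let $Q$ be a Poisson process with finite nonatomic intensity $\xi$, and let $F$ be its largest depth on $B(y,r)$. Suppose that $\xi(B(y,2r))\le C_1k$ and that $a=\max_{x\in B(y,r)}\xi(B(x,r))$ lies in $[\alpha_k-\frac18,\beta_k]$. Then $\Pr(F=k-1)\ge c/\sqrt k$.*

*Proof.* Balls form a Vapnik–Chervonenkis class. Condition on the number of points in $B(y,2r)$ and apply [22, Theorem 8.3.23]. Since that number has mean and variance at most $C_1k$, we obtain
$$\mathbb E\sup_{x\in B(y,r)}\big|\,|Q\cap B(x,r)|-\xi(B(x,r))\,\big|\le C\sqrt k .$$
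Choose $H$ so that the supremum is at most $H\sqrt k$ with probability at least $1/2$.

Suppose first that $k<144H^2$. Ask that $B(y,2r)$ contain exactly $k-1$ points, all in a fixed ball attaining $a$. This has probability at least $e^{-C_1k}a^{k-1}/(k-1)!\ge c$.

Otherwise put $b=k-6H\sqrt k\ge k/2$. Let $E_j$ be the event that $F=j$ and that some maximizer $x$ satisfies $\xi(B(x,r))\ge b$. By the choice of $H$,
$$\sum_{k-5H\sqrt k\le j\le k-1}\Pr(E_j)\ge\tfrac12.\tag{2}$$
On $E_j$, inserting any point of $B(x,r)$ produces a configuration in $E_{j+1}$. Conversely, on $E_{j+1}$ there are at most $j+1$ points whose deletion lowers $F$, since they all lie in the ball around any one maximizer. The Mecke equation [16, Theorem 4.1] gives
$$b\Pr(E_j)\le\int\Pr\big(F(Q)=j,\ Q\cup\{p\}\in E_{j+1}\big)\,\xi(dp)\le(j+1)\Pr(E_{j+1}).$$
Hence every $j$ in (2) satisfies
$$\Pr(E_{k-1})\ge(b/k)^{5H\sqrt k}\Pr(E_j)\ge e^{-60H^2}\Pr(E_j).$$
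The sum in (2) has at most $5H\sqrt k$ terms, and the claim follows. ∎

## 4 Proof of Theorem 1

We start with the negative statements, so let $m\ge2$ and $r\le\tau/10$. Put $r^+=(1+n^{-2})r$. An *obstruction* at $(k,r)$ is one of the following:

- **(O1)** a $k$-island;
- **(O2)** a point of $M$ with fewer than $k$ sample points within distance $r^+$;
- **(O3)** a point outside $M^{\tau/2}$ of depth at least $k$.

Any obstruction prevents $(k,r)$ from reconstructing $M$.

We look for obstructions along parallel segments. Fix $p_0\in M$ and a unit normal $e$ at $p_0$, and take $e_1$ tangent at $p_0$. Choose a constant $\rho\le\tau/100$ such that $M$ contains a graph $q(v)=p_0+v+\varphi(v)$ over the tangent vectors with $|v|\le2\rho$, where $\varphi$ is normal-valued and $1$-Lipschitz, and $\varphi(0)=0$. Define the *ray*
$$R(v)=\{q(v)+se:\ 0\le s\le0.7\tau\}.$$
Points on $R(v)$ and $R(v')$ are at least $|v-v'|$ apart. The point $p_0+0.7\tau e$ has distance $0.7\tau$ from $M$, so the far end of every ray has distance at least $0.65\tau$ from $M$. There $\nu$ equals $\nu_\infty$, the expected number of outliers in an $r$-ball inside the cube. Note that $\nu_\infty\ge c\lambda$. The $3r$-offset of every ray lies in the cube.

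**Lemma 7.** *Let $k\ge1$ and $|v|\le\rho$. There is an event of probability at least $cr^{d-m}$, determined by $\Pi\cap R(v)^{3r}$, that forces an obstruction within distance $2r$ of $R(v)$, whatever the points outside $R(v)^{3r}$ are.*

*Proof.* Write $q=q(v)$. If $\nu(q)\le k-\frac12$, then $\mu(B(q,r^+))<k$ by Lemma 5(a), and $q$ is an obstruction (O2) with probability at least $c$. If $\nu_\infty\ge\alpha_k$, the far end of the ray is an obstruction (O3) with probability at least $c$. Both bounds are uniform in $k$ by the central limit theorem. We may therefore assume
$$\nu_\infty<\alpha_k<\beta_k\le k-\tfrac12<\nu(q).$$
In particular, $c\lambda\le k\le C\Lambda$.

*Sparse case: $\lambda\sqrt k\le\Lambda$.* Translate the ray by a vector $u\perp e$ with $|u|\le r$. Along the translate, $\nu^*$ goes from at least $\nu(q)$ to at most $\nu_\infty$. By the Lipschitz bound, it lies in $[\alpha_k,\beta_k]$ on a set of length at least $cr\sqrt k/\Lambda$. Integrating over $u$, we find a set $W\subseteq R(v)^r\setminus M$ on which $\nu^*\in[\alpha_k,\beta_k]$, with
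$$\mu(W)=\omega:=c\lambda\sqrt k/\Lambda\le\tfrac18 .$$

With probability $\omega e^{-\omega}$, the process has exactly one point $y$ in $W$. The points outside $W$ form an independent Poisson process, which satisfies the hypotheses of Lemma 6 at $y$ by Lemma 5(b). With probability at least $c/\sqrt k$, its largest depth on $B(y,r)$ is $k-1$. Counting $y$ itself, the largest depth is then $k$, and Lemma 3 gives an island. The total probability is at least $c\lambda/\Lambda=cr^{d-m}$.

*Dense case: $\lambda\sqrt k>\Lambda$.* Here $\lambda^2\ge c\Lambda$, so $r\ge cn^{-1/(2d-m)}$. Hence $\lambda$ and $k$ are at least a positive power of $n$. Let $T=\lfloor c_1\sqrt\lambda\rfloor$ for a small constant $c_1$, and put
$$v_j=v+(j\rho r/T)\,e_1,\qquad 1\le j\le T.$$
The rays $R(v_j)$ lie within distance $r$ of $R(v)$. If some $\nu(q(v_j))\le k-\frac12$, we conclude as in the first paragraph. Otherwise each $R(v_j)$ contains a point $z_j$ with $\nu(z_j)=k-\frac12$.

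Put $\ell=r/\lambda$. Each cage region of $z_j$ has mass at least $c$, and the shell $S(z_j,\ell)$ has mass at most $C\Lambda/\lambda\le C\sqrt k$. By Markov's inequality, with probability at least $c$ the shell contains a cage and at most $C\sqrt k$ points in total.

Select a cage $\sigma_j$ by a fixed rule from the points of the shell. Let $U_j$ be the event that it exists and that the largest depth on $B_{\sigma_j}$ is $k$. This depth is the sum of a function of the shell and the independent variable $|\Pi\cap B(z_j,r-\ell)|$, which is Poisson with mean $k-O(\sqrt k)$. By (1),
$$\Pr(U_j)\ge c/\sqrt k .$$

For $i\ne j$, let $D=B(z_j,r-\ell)\setminus B(z_i,r+\ell)$. Since $|z_i-z_j|\ge\rho r|i-j|/T\ge4\ell$, the outliers alone give $\mu(D)\ge c\lambda|i-j|/T$. The points outside $D$ determine $U_i$, and given these points, $U_j$ allows at most one value of $|\Pi\cap D|$. By (1),
$$\sum_{j\ne i}\Pr(U_i\cap U_j)\le C\Pr(U_i)\sum_{t=1}^T\sqrt{\frac{T}{\lambda t}}\le\frac{CT}{\sqrt\lambda}\Pr(U_i)\le\tfrac12\Pr(U_i)$$
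if $c_1$ is small enough. By Bonferroni's inequality, some $U_j$ occurs with probability at least $cT/\sqrt k\ge c\sqrt{\lambda/\Lambda}\ge cr^{d-m}$. Lemmas 3 and 4 then give an island. ∎

For small $r$, many rays have disjoint neighborhoods, and Lemma 7 supplies independent trials. For large $r$ there are too few such rays, so we reveal the outliers slab by slab instead. We allow a few extra points in the statement because they are needed to treat all radii at once.

**Lemma 8.** *Let $n^{-\varepsilon}\le r\le\tau/10$ and $k\ge1$, and let $X$ be a fixed set of at most $d+1$ points. With probability at least $1-\exp(-n^c)$, the set $\Pi\cup X$ has at least $n^c$ obstructions at $(k,r)$.*

*Proof.* Put
$$\ell=rn^\varepsilon/\lambda,\qquad\Delta=n^{d\varepsilon},\qquad h=r(\Delta^3/\lambda)^{2/(d+1)},\qquad T=\lfloor\rho/(2h)\rfloor .$$
As $\Delta^3/\lambda\le n^{4d\varepsilon-1}\le n^{-1/2}$, we have $\ell=o(h)$, $h=o(r)$ and $T\ge cn^{1/(d+1)}$. Also $r^+\le r+\ell$.

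Write $x_1=\langle x-p_0,e_1\rangle$. For $1\le i\le T$, the ray $R_i=R(2ihe_1)$ lies in the hyperplane $x_1=2ih$. Let $Q_i$ consist of $X$, all inliers, and the outliers with $x_1<2ih+r-h$. Call the points of $Q_{i+1}\setminus Q_i$ *fresh*. They are independent of $Q_i$, and all later points are farther than $r+\ell$ from $R_i$.

For $z\in R_i$, the fresh points in $B(z,r)$ are the outliers in a cap of height $h$. Their expected number $K$ does not depend on $z$, and
$$K\asymp\lambda(h/r)^{(d+1)/2}=\Delta^3 .$$
In particular $\Delta=o(\sqrt K)$. Every shell $S(z,\ell)$ has mass at most $Cn^\varepsilon r^{m-d}=o(\Delta)$.

Subdivide $R_i$ by polynomially many points $z_0,\dots,z_J$, from $M$ to the far end, with steps of length at most $\ell$. Call $Q_i$ *good* if, for every $t$, it contains an $\ell$-cage of $z_t$ and has at most $\Delta$ points in $S(z_t,\ell)$. The cage regions lie in $\{x_1\le 2ih+5r/8\}$ and have mass at least $cn^\varepsilon$. So all the $Q_i$ are good except with probability $n^C\exp(-cn^\varepsilon)$.

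Condition on a good $Q_i$, and let $b_t=|Q_i\cap B(z_t,r)|$. Then $|b_{t+1}-b_t|\le\Delta$. There are three cases.

1. Suppose $b_0+K<k$. With probability at least $1/3$, at most $K-\Delta$ fresh points lie in $B(z_0,r+\ell)$. Then $z_0$ is an obstruction (O2).
2. Suppose $b_J+K\ge k$. With probability at least $1/3$, at least $K$ fresh points lie in $B(z_J,r)$. Then $z_J$ is an obstruction (O3).
3. Otherwise some $t$ satisfies $|b_t+K-k|\le\Delta$. Choose a cage $\sigma\subseteq Q_i$ of $z_t$. With probability at least $1/2$, at most $\Delta$ fresh points lie in $S(z_t,\ell)$. Given these points, the largest depth on $B_\sigma$ is $F+Z$. Here $F\in[b_t,b_t+2\Delta]$ is determined, and $Z$ counts the fresh points in $B(z_t,r-\ell)$. Both $\mathbb EZ$ and $k-F$ equal $K+O(\Delta)$. By (1), $F+Z=k$ with probability at least $c/\sqrt K$, which gives an island.

In each case, with conditional probability at least $c/\sqrt K$, an event determined by $Q_{i+1}$ forces an obstruction within distance $\ell$ of $R_i$. Different $i$ give different obstructions.

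Count step $i$ as a success also when $Q_i$ is not good. Then the number of successes stochastically dominates a binomial variable with mean
$$cT/\sqrt K\ge cn^{\frac1{d+1}-\frac3{16d}}.$$
The exponent is positive, and Chernoff's bound finishes the proof. ∎

*Proof of Theorem 1(c) and (d).* Choose a maximal $7r$-separated set of tangent vectors $v$ with $|v|\le\rho$. It has at least $cr^{-m}$ elements, and the sets $R(v)^{3r}$ are disjoint. At most $d+1$ of them meet $X$.

Suppose $d<2m$ and $r\le n^{-\varepsilon}$. The remaining events of Lemma 7 are independent, and their probabilities sum to at least $cr^{d-2m}\ge cn^\varepsilon$. By Chernoff's bound, the conclusion of Lemma 8 holds for these radii too. Put $r_0=1/n$ in case (c) and $r_0=n^{-\varepsilon}$ in case (d). That conclusion then holds uniformly for $r\in[r_0,\tau/10]$.

It remains to pass to all radii at once. Call $r\in[r_0,\tau/10]$ a *test radius* if it equals $r_0(1+n^{-2})^j$ for an integer $j$, or if it is the smallest enclosing radius of a set $X\subseteq\Pi$ with $|X|\le d+1$. There are $O(n^2\log n)$ radii of the first kind.

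For the second kind we use the multivariate Mecke equation [16, Theorem 4.4]. It turns an expected sum over $j$-tuples in $\Pi$ into an integral over fixed tuples $X$, with $\Pi\cup X$ in place of $\Pi$, against a measure of total mass $n^j$. Hence the expected number of pairs $(k,r)$ with $k\le n$, with $r$ a test radius, and with fewer than $n^c$ obstructions is at most $n^C\exp(-n^c)$.

Suppose there is no such pair. Let $(k,r')$ be separating, with $k\le n$ and $r'\in[r_0,\tau/10]$, and let $r$ be the largest test radius not exceeding $r'$. Then $r\le r'\le r^+$, so $(k,r)$ has no obstructions (O2) or (O3). It therefore has at least $n^c$ islands. Smallest enclosing balls are determined by at most $d+1$ points, so the Čech complexes at $r$ and $r'$ coincide. Thus $(k,r')$ also has at least $n^c$ islands.

The $w$-sample is $\Pi$ conditioned on its numbers of inliers and outliers, an event of probability at least $c/n$. Conditioning costs only a factor $Cn$. Finally, for a $w$-sample, a pair with $k>n$ or $r<1/n$ is never separating, because $n$ balls of radius $1/n$ cannot cover $M$ when $m\ge2$. ∎

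*Proof of Theorem 1(b).* For $d=2m$ and any $r\le\tau/10$, the independent events of Lemma 7 have probabilities summing to at least $cr^{-m}r^{d-m}=c$. Their union $E$ therefore has probability at least some constant $c_0>0$.

The event $E$ is determined by the points in the ball $\Omega$ of radius $0.7\tau$ around the midpoint of $R(0)$. This ball does not contain $M$, since geodesics through a point of $M$ farthest from its center would then have curvature above $1/\tau$. So $\Omega$ carries a fixed fraction less than one of the inlier mass, and likewise of the outlier mass.

On $\Omega$, the law of the $w$-sample has a density with respect to that of $\Pi$. It is a product of two factors, one for each type of point, of the form
$$\frac{\Pr\big(\mathrm{Poisson}((1-p)n')=n'-j\big)}{\Pr\big(\mathrm{Poisson}(n')=n'\big)}.$$
Here $n'$ is the number of points of that type, $p<1$ is the fraction of their mass in $\Omega$, and $j$ is their count in $\Omega$. By Chebyshev's inequality, both counts satisfy $|j-pn'|\le C\sqrt n$ outside an event of Poisson probability $c_0/2$. For such counts the density is at least $c$ by (1). Hence $E$ has probability at least $cc_0/2$ for the $w$-sample. ∎

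For the positive statement we use the following consequence of [11, Theorem 4.8]. If $x$ has distance $s<\tau$ from $M$ and nearest point $p$, then every $q\in M$ satisfies
$$s^2+(1-s/\tau)|q-p|^2\le|q-x|^2\le s^2+(1+s/\tau)|q-p|^2.\tag{3}$$

*Proof of Theorem 1(a).* Let $I$ be the set of inliers, and put $\eta=(\log^2n/n)^{1/m}$. A union bound over an $(\eta/2)$-net shows that, with probability tending to $1$, every point of $M$ has three inliers within distance $\eta$.

We claim that $\mathrm{Cov}_{j,r}(I)$ then deformation retracts onto $M$ whenever $j\le3$ and $2\eta\le r\le\tau/10$. Let $x$ belong to this set, with nearest point $p\in M$ at distance $s\le r$. If $s\le r/2$, the balls of three inliers near $p$ contain $[p,x]$. If $s>r/2$, then by (3) every inlier ball containing $x$ also contains $p$, and hence $[p,x]$. Moving along these segments gives the retraction.

If $d>2m$, choose $r=n^{-a}$ with
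$$\max\Big(\frac1{d-m},\frac2d\Big)<a<\frac1m .$$
The expected number of outliers in $M^{2r}$ is $O(nr^{d-m})=o(1)$. The expected number of pairs of outliers within distance $2r$ is $O(n^2r^d)=o(1)$. Hence $\mathrm{Cov}_{2,r}(P)=\mathrm{Cov}_{2,r}(I)\subseteq M^r$ with probability tending to $1$.

The only remaining case is $(m,d)=(1,2)$. There outliers do come close to $M$, and we treat it in Appendix B. ∎

## 5 Proof of Theorem 2

Let $A$ be compact. A point $x\notin A$ is *critical* for $A$ if it lies in the convex hull of its nearest points in $A$. Its distance to $A$ is then a *critical value*. We use two standard facts.

- If $A_n\to A$ in Hausdorff distance and critical values of $A_n$ converge to $r>0$, then $r$ is a critical value of $A$. This follows from Carathéodory's theorem and compactness.
- If $[s,s']\subset(0,\infty)$ contains no critical value, then $A^s\subseteq A^{s'}$ is a homotopy equivalence [14, 6].

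**Lemma 9.** *Let $(A_r)_{r>0}$ be an increasing family of compact sets in $\mathbb R^3$. The set of $r$ such that $r$ is a critical value of $A_r$ has measure zero.*

*Proof.* For each such $r$, choose a critical point $x_r$ at distance $r$ from $A_r$. Choose nearest points $x_r+y_0,\dots,x_r+y_3$ and convex weights $\theta_i$ with $\sum\theta_iy_i=0$ and $\theta_0\ge1/4$.

Let $r'>r$ be another such radius, and put $v=x_{r'}-x_r$. Since $A_r\subseteq A_{r'}$, we have $|v-y_i|\ge r'$, that is,
$$|v|^2-2\langle v,y_i\rangle\ge r'^2-r^2>0 .$$
Averaging gives $r'^2-r^2\le|v|^2$. Moreover $\langle v,y_i\rangle\le|v|^2/2$ for all $i$. Together with $\sum\theta_iy_i=0$, this yields $|\langle v,y_0\rangle|\le2|v|^2$.

Split the radii into countably many classes, each with a number $a>0$ and a unit vector $u$, so that within a class $r\ge a$, the points $x_r$ form a set of diameter at most $a/8$, and $|y_0/r-u|\le1/4$. Within a class we get $|\langle v,u\rangle|\le|v|/2$. The projection $\bar v$ of $v$ to the plane $u^\perp$ therefore satisfies $r'-r\le|\bar v|^2/a$. So the class equals $f(S)$, for a bounded planar set $S$ and a function $f$ with
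$$|f(s)-f(s')|\le|s-s'|^2/a .$$
Extending $f$ by continuity, we may assume that $S$ is compact.

Fix an integer $J$. The points of $S$ that are not density points can be covered by discs of total area at most $1/J$. Their image under $f$ thus has outer measure $O(1/J)$.

Each density point $s$ has a radius $t\le1$ such that every point of $B(s,5t)$ is within $t/J$ of $S$. Any $s'\in S\cap B(s,5t)$ is then joined to $s$ by $J$ steps in $S$, each of length at most $7t/J$. Hence $|f(s)-f(s')|\le49t^2/(aJ)$. By Vitali's lemma, the density points are covered by such discs $B(s,5t)$ for which the discs $B(s,t)$ are disjoint. Their image therefore has outer measure $O(1/J)$ as well. Let $J\to\infty$. ∎

*Proof of Theorem 2(a).* For an open ball $O$ with rational center and radius, consider the parameters at which $A(\kappa,r)$ meets $O$. This set is closed under decreasing $\kappa$ and increasing $r$. Its boundary meets each line of direction $(-1,1)$ at most once, so it is null. Let $Z_0$ be the union of these countably many boundaries.

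The compact sets $A(\kappa-\delta,r+\delta)$ decrease to $A(\kappa,r)$ as $\delta\downarrow0$. It follows that $A$ is Hausdorff continuous at every parameter outside $Z_0$, where convergence to the empty set means being eventually empty.

Let $Z_1$ be the set of parameters outside $Z_0$ at which $r$ is a critical value of $A(\kappa,r)$. By the first fact, it is relatively closed in the complement of $Z_0$, hence Borel. Embedding $\mathbb R^d$ in $\mathbb R^3$ preserves critical points. So Lemma 9, applied for each $\kappa$, and Fubini's theorem show that $Z_1$ is null.

Almost surely, the sample sequence is a dense subset of $\operatorname{supp}\pi$, and the empirical measures converge to $\pi$ uniformly on balls. Fix $(\kappa,r)\notin Z_0\cup Z_1$. Put $A=A(\kappa,r)$, and let $A_n$ be the vertex set of $C_{\kappa n,r}(P_n)$. For each small $\delta>0$ and large $n$, the set $A_n$ lies in $A(\kappa-\delta,r)$ and contains every sample point within distance $\delta$ of $A(\kappa+\delta,r-\delta)$. Hence $A_n\to A$, and we may assume $A\neq\emptyset$.

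By the first fact, there is $\delta>0$ such that, for large $n$, neither $A$ nor $A_n$ has a critical value in $[r-\delta,r+2\delta]$. For large $n$ we also have
$$A^{r-\delta}\subseteq A_n^{r}\subseteq A^{r+\delta}\subseteq A_n^{r+2\delta}.$$
By the second fact, both composites of two consecutive inclusions are homotopy equivalences. Therefore all three inclusions are. The Nerve Theorem gives $C_{\kappa n,r}(P_n)\simeq A_n^r\simeq A^r$. ∎

*Proof of Theorem 2(b).* It suffices to treat $d=4$. Let $g_0,\dots,g_7$ be the elements of $\{\pm1\}^3$, and put $\theta=2/5$ and $b=10^{-6}$. For a finite word $\omega$ over $\{0,\dots,7\}$, define
$$s_\omega=\tfrac1{10}\sum_{i=1}^{|\omega|}\theta^ig_{\omega_i},\qquad f_\omega=b\sum_{i=1}^{|\omega|}\omega_i8^{-i},\qquad p_\omega^\pm=\big(s_\omega,\pm\sqrt{1+f_\omega}\big).$$
If the longest common prefix of two distinct words has length $i$, then summing a geometric series gives
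$$|s_\omega-s_{\omega'}|\ge\theta^{i+1}/30=\theta^i/75.\tag{4}$$
Let $\pi$ give positive mass to every $p_\omega^\pm$, with total mass $1/2$ for each sign.

Take $\kappa<1/2$ and $r^2=1+bt$ with $0<t<1$. The sample points of either sign span a simplex. For large $n$, every point therefore passes the degree test.

Let $\omega$ consist of the first $j$ digits of $t$ in base $8$. Then $0\le bt-f_\omega\le b8^{-j}$, so the balls around $p_\omega^+$ and $p_\omega^-$ meet. Every point $(x,z)\in\mathbb R^3\times\mathbb R$ of their intersection satisfies
$$|x-s_\omega|^2+2|z|\le b8^{-j}.$$
Suppose that such a point also lies in the ball around $p^\pm_{\omega'}$, where $\omega'\ne\omega$. Let $i\le j$ be the length of the longest common prefix. Then
$$|x-s_{\omega'}|^2\le bt-f_{\omega'}+4|z|\le3b8^{-i}.$$
Since $8^{-1/2}<\theta$, this gives $|s_\omega-s_{\omega'}|\le3\sqrt b\,\theta^i$, contradicting (4).

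So the edge $p_\omega^+p_\omega^-$ is a maximal simplex whenever both ends have been sampled. Deleting $J$ such edges leaves at most two components, so the first Betti number is at least $J-1$. Almost surely every atom is eventually sampled, and then $J\to\infty$ for every $t$. ∎

## 6 Discussion and outlook

**Stability and exact inference.** Theorem 1 does not contradict the stability of multicovers, which allows any number of short-lived components. It does affect summaries that count features at a single parameter, such as the Hilbert function. For a noisy surface in $\mathbb R^3$ and $r\le\tau/10$, the Hilbert function of the multicover in degree zero is at least $n^c$ throughout the separating region. To read off the surface there, one has to use the maps between different parameters or discard small components.

**Further work.** For $d=2m\ge4$ we show only that the success probability stays away from one, and we do not determine its limit. We have not considered radii above $\tau/10$. Theorem 2(a) gives no rate of convergence, and identifying $A(\kappa,r)^r$ with a given shape still requires a sampling model. Finally, maximal cliques with $k$ vertices play the role of islands in the subdivision-Rips bifiltration, and it is natural to ask whether the same threshold holds there.

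## A Proof of Lemma 5

(a) The outliers contribute at most $C\lambda t/r\le C\Lambda t/r$. For the inliers we may assume $\operatorname{dist}(x,M)\le2r$. Let $p$ be the point of $M$ nearest to $x$.

By (3), every $q\in M\cap B(x,2r)$ satisfies $|q-p|\le\sqrt5\,r$. Its geodesic distance to $p$ is at most $2\tau\arcsin(|q-p|/2\tau)\le3r$, and geodesics have curvature at most $1/\tau$; see [4] for both facts.

Let $\gamma$ be a unit speed geodesic from $p$, and put $g(u)=|\gamma(u)-x|^2$. Then $g'(0)=0$, and for $u\le3r$,
$$g''=2+2\langle\gamma-x,\gamma''\rangle\ge2-10r/\tau\ge1 .$$
Hence $g'(u)\ge u$. Since $m\ge2$, we get $u^{m-1}\le(3r)^{m-2}g'(u)$, and so
$$\int_0^{3r}\mathbf 1\big[(r-t)^2\le g(u)\le(r+t)^2\big]\,u^{m-1}\,du\le(3r)^{m-2}\cdot4rt .$$
The Jacobian of the exponential map on vectors of length at most $\tau$ is bounded, by compactness. Integrating over directions gives $\operatorname{Vol}(M\cap S(x,t))\le Cr^{m-1}t$, as required.

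(b) The outliers contribute at most $2^d\nu(y)$. For the inliers, we may assume $s=\operatorname{dist}(y,M)\le2r$. Let $p$ be the nearest point of $M$, and let $x\in[p,y]$ have distance $s'=\max(0,s-r)$ from $p$. Then $x\in B(y,r)$.

We have $\operatorname{Vol}(M\cap B(p,t))\asymp t^m$ for $t\le\tau$. Therefore (3) gives
$$\operatorname{Vol}(M\cap B(y,2r))\le C(4r^2-s^2)^{m/2},\qquad\operatorname{Vol}(M\cap B(x,r))\ge c\,(r^2-s'^2)^{m/2}.$$
The claim follows because $r^2-s'^2\ge(4r^2-s^2)/4$. ∎

## B Curves in $\mathbb R^2$

We complete the proof of Theorem 1(a). Take $k=3$ and $r=n^{-4/5}$. With $\eta=\log^2n/n$ as before, put $t=\eta^2/r$. Then $r^2=o(t)$, $t=o(r)$ and $nt=o(1)$.

With probability tending to $1$, none of the following occurs, since the expected counts are $O(n^3r^4)$, $O(n^2r^3)$ and $O(nt)$, respectively:

- three outliers in a common $r$-ball;
- two outliers in $M^{2r}$ within distance $2r$ of each other;
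- an outlier whose distance to $M$ lies in $[2r-1000t,\,2r]$.

Write $D_j=\mathrm{Cov}_{j,r}(I)$. Then
$$\mathrm{Cov}_{3,r}(P)=D_3\cup\bigcup_y\big(D_2\cap B(y,r)\big)\subseteq M^r,$$
where $y$ runs over the outliers in $M^{2r}$, and the balls $B=B(y,r)$ are disjoint.

It suffices to show that $D_2\cap B$ and $D_3\cap B$ are star-shaped. They then form a pair of contractible compact semialgebraic sets, so the first strongly deformation retracts onto the second. Together, these retractions take $\mathrm{Cov}_{3,r}(P)$ onto $D_3$, which deformation retracts onto $M$.

Choose coordinates in which the point of $M$ nearest to $y$ is the origin and $y=(0,s)$, with $0\le s<2r-1000t$. In $B(0,10r)$, the curve is a graph over the first axis, with heights at most $Cr^2\le t$ in absolute value. Since $\eta^2+(r-t)^2\le r^2$, the convex set
$$L=\{x\in B:\ |x_2|\le r-2t\}$$
lies in $D_3$. Put $o=(0,\max(0,s-r))\in L$ and $u=r-o_2\in[1000t,\,r]$.

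Let $x\in D_j\cap B$ with $j\in\{2,3\}$. We show that $[x,o]\subseteq D_j$. This is clear if $x\in L$. Otherwise we may assume $x_2>r-2t$, since the opposite sign occurs only for $o=0$ and is then symmetric.

Every inlier $q$ with $|x-q|\le r$ satisfies $x_2-q_2\ge r-3t$, and hence $|x_1-q_1|\le\sqrt{6rt}$. Also $u-2t\le x_2-o_2\le u+t$. Finally $|x_1|\le2\sqrt{ru}$, because either $u=r$ or $o$ is the lowest point of $B$. These bounds give
$$\langle x-q,o-x\rangle\le-(r-3t)(u-2t)+2r\sqrt{6tu}\le-ru/2,\qquad|o-x|^2\le8ru .$$
For $0\le\theta\le1/8$, it follows that
$$|x+\theta(o-x)-q|^2\le r^2-\theta ru+8\theta^2ru\le r^2 .$$
So the first eighth of the segment stays in every inlier ball that contains $x$. It ends at a height between $0$ and $r+t-(u-2t)/8\le r-2t$, so the rest of the segment lies in $L$. ∎
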